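# Undecidability of Causal Compatibility for Continuous Variables and a Complete Finite-Sample Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no algorithm can decide whether a given density is compatible with a causal diagram with latent variables. This holds for one fixed diagram with a single confounder, and for strictly positive, real-analytic densities given in closed form. The inflation hierarchy is known to solve this problem for variables with finite ranges; for continuous variables, no complete hierarchy exists. For the same densities, the sharp bounds on an interventional mean cannot be computed even to within a fixed constant. We then determine exactly what can be tested. For every diagram and every distribution that has a density with respect to a given product measure, either one explicit test based on linear programs rejects the diagram with probability tending to one, or no test has power above its level at any sample size.

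## 1 Introduction

A causal analysis usually starts from a diagram in which some variables are unobserved. The analyst needs to know whether the diagram could have produced the distribution of the data, which is the *causal compatibility problem*, and which values of a causal effect are consistent with that distribution, which is the problem of *sharp bounds*. Conditional independence does not settle the first question, because latent variables also impose inequality constraints (Bell, 1964; Pearl, 1995).

When the observed variables have finite ranges, both problems have complete solutions. The latent variables can be taken to have bounded ranges (Rosset et al., 2018; Fraser, 2020; Zhang et al., 2022), so the compatible distributions form a compact semialgebraic set and quantifier elimination applies (Geiger & Meek, 1999). Sharp bounds can be computed by polynomial programming (Duarte et al., 2024). Navascués & Wolfe (2020) proved that the inflation technique of Wolfe et al. (2019) gives a *complete* hierarchy of linear programs: every incompatible distribution is rejected at some level.

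Much less is known for continuous variables. Wolfe et al. (2019) remark that inflation may apply to them as well, but the completeness proof needs finite ranges. To our knowledge, it has been open whether any complete method exists. Bounds are computed in practice by optimizing over flexible generative models (Kilbertus et al., 2020; Balazadeh Meresht et al., 2022), with consistency guarantees under Lipschitz constraints (Tan et al., 2024). Two particular models are known to be untestable: conditional independence given a continuous variable (Shah & Peters, 2020) and, as Pearl (1995) conjectured, the instrumental model with a continuous treatment (Gunsilius, 2021).

We prove that no complete method exists. Compatibility is undecidable even for strictly positive, real-analytic densities, and sharp bounds are not approximable. The proof constructs densities that force the hidden mechanisms to be additive maps of the circle. A measurable additive map of the circle is multiplication by an integer, and this lets a diagram express a Diophantine equation.

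Earlier undecidability results in this area concern different questions. In conditional independence implication (Li, 2023; Kühne & Yashfe, 2022) the distribution is not given. In Ji et al. (2020) the latent resource is quantum. In Ackerman et al. (2019) the obstacle is conditioning itself, whereas our densities are elementary functions.

We then ask which distributions allow a diagram to be rejected from finitely many samples, and give an exact answer for all diagrams. A variable that takes a value outside its atoms can pass all of its inputs to its children without any test noticing. We show that this is the only obstruction to testing.

**Contributions.**

- We prove that causal compatibility is undecidable for positive analytic densities on a fixed diagram, so that no hierarchy of computable tests is sound and complete.
- We prove that sharp bounds cannot be approximated, even when the density is known to be compatible.
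- For uniform distributions on subtori, we prove that it is undecidable whether a distribution is compatible or at total variation distance at least $1/14$ from all compatible ones.
- We show that a positive analytic density can be a total variation limit of compatible densities without being compatible.
- We characterize the refutable densities of every diagram, for discrete, continuous and mixed data, and give one test that detects all of them.

## 2 Background

**Notation.** We write $[m]=\{1,\dots,m\}$, $x_S=(x_v)_{v\in S}$, and $d_{TV}$ for the total variation distance. The circle $\mathbb T=\mathbb R/\mathbb Z$ is identified with $[0,1)$. If $Z$ is uniform on $\mathbb T$ and $n$ is a nonzero integer, then $nZ$ is uniform too. A *form* is an integer linear combination of $\mathbb T$-valued variables. All functions are Borel.

### 2.1 Structural causal models with latent variables

A *diagram* $G$ is a directed acyclic graph with observed vertices $V=[d]$, numbered in topological order, and a finite set $L$ of latent vertices without parents. The last restriction loses no generality (Evans, 2016). We write $\mathrm{PA}(v)$ and $L(v)$ for the observed and the latent parents of $v$, and $\mathrm{PA}(S)=\bigcup_{v\in S}\mathrm{PA}(v)\setminus S$.

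Each $v\in V$ has a private latent parent, its *noise*. A latent vertex with several children is a *confounder*. A *source* is an observed vertex whose only parent is its noise. Each $v$ has a range $\mathcal X_v$, a nonempty Borel subset of $\mathbb R$, and $\mathcal X=\prod_v\mathcal X_v$.

**Definition 2.1 (Compatible distribution).** A structural causal model (SCM) on $G$ consists of independent variables $(U_\lambda)_{\lambda\in L}$ with values in standard Borel spaces, and assignments
$$X_v=f_v\big(X_{\mathrm{PA}(v)},U_{L(v)}\big)\in\mathcal X_v,\qquad v\in V.$$
A distribution is *compatible* with $G$ if it is the law of $X$ in some SCM on $G$. The set of compatible distributions is $\mathcal M(G)$.

In an SCM, $\Omega$ denotes the collection of all latent variables other than the noises of the sources. The sources and $\Omega$ are mutually independent. Once $\Omega$ is fixed, every other vertex is a deterministic function of its observed parents. To *randomize* a $\mathbb T$-valued vertex is to replace its assignment by an independent uniform variable.

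### 2.2 Hierarchies and tests

**Definition 2.2 (Hierarchy).** A hierarchy for $G$ is an algorithm that receives a finite description of a distribution $P$ and a level $m\in\mathbb N$, and accepts or rejects. It is *sound* if it never rejects a compatible $P$. It is *complete* if it rejects every incompatible $P$ at some level.

**Definition 2.3 (Refutable distribution).** A distribution $P$ is *refutable* for $G$ if there are a sample size $n$ and a test $\phi:\mathcal X^n\to[0,1]$ whose power against $P$ exceeds its level:
$$\int\phi\,dP^{\otimes n}>\sup_{Q\in\mathcal M(G)}\int\phi\,dQ^{\otimes n}.$$

## 3 Undecidability in latent-variable causal models

We first show that a positive analytic density can impose exact equations on the hidden mechanisms. Let $G_0$ be a diagram with $\mathbb T$-valued observed vector $X$ and a single confounder $U$. Let $\nu$ be a law for $X$, and let $\ell_1,\dots,\ell_q$ be forms in $X$. Put
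$$r(x)=\cos 2\pi x+\sin 4\pi x .$$
Then $\max|r|<2$, because $|\cos2\pi x|=1$ implies $\sin 4\pi x=0$.

**Definition 3.1 (Witnessed extension).** The diagram $\widehat G_0$ is obtained from $G_0$ by adding, for each $j\in[q]$, two $\mathbb T$-valued sources $I_j,J_j$, two real-valued vertices $A_j,B_j$, and the edges
$$I_j\to A_j\leftarrow U\to B_j\leftarrow J_j .$$
Under the law $\widehat\nu$, the vector $X$ has law $\nu$, and all $I_j,J_j$ are uniform and independent of each other and of $X$. Given these variables, the pairs $(A_j,B_j)$ are independent, with
$$(A_j,B_j)\sim\mathcal N\left(\begin{pmatrix}\cos2\pi(\ell_j(X)-I_j)\\0\end{pmatrix},\begin{pmatrix}2&r(I_j-J_j)\\r(I_j-J_j)&2\end{pmatrix}\right).\tag{1}$$

If $\nu$ has a strictly positive, real-analytic density, then so does $\widehat\nu$. The next result holds because (1) attains equality in a Bell-type inequality.

**Theorem 3.2 (Rigidity of witnesses).**

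1. If an SCM on $G_0$ has law $\nu$ and each $\ell_j(X)$ is a function of $U$, then it extends to an SCM on $\widehat G_0$ with law $\widehat\nu$.
2. In every SCM on $\widehat G_0$ with law $\widehat\nu$, each $\ell_j(X)$ is almost surely equal to a function of $\Omega$.

*Proof.* We drop the index $j$. With $w(x)=(\cos2\pi x,\sin2\pi x)$, define maps from $\mathbb T$ to $\mathbb R^4$ by
$$\mathbf u(x)=(w(x),w(2x)),\qquad \mathbf v(x)=(w(x),w(2x+\tfrac14)),\qquad \mathbf y(x)=(w(x),0,0).$$
Then $\|\mathbf u\|^2=\|\mathbf v\|^2=2$ and $\|\mathbf y\|^2=1$. Moreover,
$$\langle\mathbf u(x),\mathbf v(x')\rangle=r(x-x'),\qquad \langle\mathbf y(x),\mathbf u(x')\rangle=\langle\mathbf y(x),\mathbf v(x')\rangle=\cos2\pi(x-x').$$

For the first claim, append to $U$ an independent standard Gaussian vector $\Gamma\in\mathbb R^4$ for each form, and set
$$A=\langle\Gamma+\mathbf y(\ell(X)),\mathbf u(I)\rangle,\qquad B=\langle\Gamma,\mathbf v(J)\rangle .\tag{2}$$
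These are valid assignments, since $\ell(X)$ is a function of $U$, and they give (1).

For the second claim, write $A=f_A(I,\Omega)$ and $B=f_B(J,\Omega)$, and define the following functions of $\Omega$:
$$\mathbf a=2\int_{\mathbb T}f_A(x,\Omega)\mathbf u(x)\,dx,\qquad \mathbf b=2\int_{\mathbb T}f_B(x,\Omega)\mathbf v(x)\,dx .$$
The coordinates of $\sqrt2\,\mathbf u$ are orthonormal in $L^2(\mathbb T)$, and so are those of $\sqrt2\,\mathbf v$. Bessel's inequality and (1) give
$$\mathbb E\|\mathbf a\|^2\le2\,\mathbb E A^2=5,\qquad \mathbb E\|\mathbf b\|^2\le2\,\mathbb E B^2=4 .$$
The variables $I$, $J$ and $(\Omega,X)$ are independent. Writing $\mathbf y=\mathbf y(\ell(X))$, we obtain from (1)
$$\begin{aligned}
\mathbb E\langle\mathbf a,\mathbf b\rangle&=4\,\mathbb E[AB\,r(I-J)]=4\textstyle\int r^2=4,\\
\mathbb E\langle\mathbf a,\mathbf y\rangle&=2\,\mathbb E[A\cos2\pi(\ell(X)-I)]=1,\\
\mathbb E\langle\mathbf b,\mathbf y\rangle&=2\,\mathbb E[B\cos2\pi(\ell(X)-J)]=0 .
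\end{aligned}$$
Hence $\mathbb E\|\mathbf a-\mathbf b-\mathbf y\|^2\le5+4+1-8-2+0=0$. Thus $\mathbf y(\ell(X))=\mathbf a-\mathbf b$ almost surely, and the claim follows because $\mathbf y$ is injective. ∎

We can now state the main result. Fix a standard enumeration of Turing machines by $t\in\mathbb N$.

**Theorem 3.3 (Undecidability for analytic densities).** There is a diagram $G$ with one confounder, at most two observed parents per vertex, and distinguished $\mathbb T$-valued vertices $D,Y,R$ with an edge $D\to Y$, for which the following holds. Let $G^-$ be $G$ without this edge. From $t$ one can compute a closed formula for a strictly positive, real-analytic density $P_t$ on a fixed space $\mathbb T^{d_1}\times\mathbb R^{d_2}$ such that:

1. $P_t\in\mathcal M(G)$ for every $t$.
2. $P_t\in\mathcal M(G^-)$ if and only if machine $t$ halts.
3. Let $\theta$ be the mean of $\cos2\pi(Y-R)$ when $D$ is randomized, and let $\Theta_t$ be the set of values of $\theta$ over all SCMs on $G$ with law $P_t$. If machine $t$ halts, then $\Theta_t\supseteq\{0,1/4\}$. Otherwise $\Theta_t=\{0\}$.

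*Proof.* See Appendix B.1. ∎

If singular distributions are allowed, even a coarse approximation of the distance to the model is uncomputable.

**Theorem 3.4 (Undecidability of approximate compatibility).** There is a diagram $G'$ with one confounder and $\mathbb T$-valued vertices for which the following holds. From $t$ one can compute integer equations defining a subtorus, whose uniform distribution $P'_t$ is compatible with $G'$ if machine $t$ halts, and otherwise satisfies
$$\inf_{Q\in\mathcal M(G')}d_{TV}(P'_t,Q)\ge\tfrac1{14}.$$

*Proof.* See Appendix B.2. ∎

**Corollary 3.5 (No complete method).** No hierarchy for $G^-$ is sound and complete on the densities $P_t$. No sound hierarchy for $G'$ rejects every $P'_t$ that is at distance at least $1/14$ from $\mathcal M(G')$. No algorithm computes the sharp upper bound $\sup\Theta_t$ with error less than $1/8$.

*Proof.* Running either hierarchy on all pairs $(t,m)$ would enumerate the machines that do not halt, which is impossible. Comparing an approximation of $\sup\Theta_t$ with $1/8$ would decide the halting problem. ∎

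*Remark 3.6.* The SCMs constructed in the proof have real-analytic assignments, so Theorem 3.3 remains true if only smooth mechanisms are admitted. Its third claim shows that identifiability *at a given distribution* is undecidable. This is consistent with Shpitser & Pearl (2006), whose algorithm decides identifiability for all distributions at once.

*Remark 3.7.* Our diagrams are large, since they encode a universal Diophantine equation. The laws $P'_t$ have uniform marginals but no joint density. We do not know whether the total variation distance to $\mathcal M(G)$ can be approximated when the input has a density.

Without confounders, $\mathcal M(G)$ is closed in total variation, because such limits preserve conditional independence (Lauritzen, 2024). One confounder is enough to destroy this property. The example below scales a signal down and recovers it at a child, as Visentin & Cheridito (2025, Example 3.8) do for the Wasserstein distance. A latent shift makes the perturbation small in total variation as well.

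**Example 3.8 (The model is not closed).** Let $G_0$ be $Z\to S\to T$ with a confounder of $S$ and $T$. Let $\nu$ be uniform on $\mathbb T^3$, and take $\ell_1=S$ and $\ell_2=T-Z$.

The positive analytic density $\widehat\nu$ is not compatible with $\widehat G_0$. Otherwise, by Theorem 3.2, $S$ and $T-Z$ would be functions of $\Omega$. So would $T=f_T(S,\Omega)$, and hence $Z$. But $Z$ is uniform and independent of $\Omega$.

Now let the confounder contain independent uniform variables $M_1,M_2$, and let $0<\eta<1$. Reading $Z$ as a number in $[0,1)$, set $S=M_1+\eta Z \bmod 1$. The vertex $T$ can recover $Z$ from $(S,M_1)$ and output $Z+M_2$. Define the witnesses by (2), with $M_j$ in place of $\ell_j(X)$. The resulting compatible law differs from $\widehat\nu$ only in the conditional mean of $A_1$, which becomes $\cos2\pi(S-\eta Z-I_1)$. The covariance matrices in (1) are uniformly nondegenerate, so this law is within total variation distance $O(\eta)$ of $\widehat\nu$.

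## 4 Proposed method: the leaky inflation test

By Corollary 3.5, no procedure detects every incompatible density. We now construct one that detects every density that is refutable at all.

Fix a product $\mu=\bigotimes_v\mu_v$ of nonzero $\sigma$-finite measures on $\mathcal X$, and let $\mathcal P_\mu$ be the set of distributions with a $\mu$-density. Let $\mathcal A_v$ be the countable set of atoms of $\mu_v$. Counting measure gives a discrete variable, Lebesgue measure a continuous one, and their sums give mixed variables.

For $x\in\mathcal X$, let $S_v(x)$ be the smallest set that contains $v$ and contains every observed parent $w$ of its members for which $x_w\notin\mathcal A_w$. The *context* of $v$ is
$$\kappa_v(x)=\big(S,\;x_{\mathrm{PA}(S)}\big),\qquad S=S_v(x).$$
It depends only on $x_1,\dots,x_{v-1}$. All entries of $x_{\mathrm{PA}(S)}$ are atoms, so there are countably many contexts. For $\kappa=(S,a)$, put $L(\kappa)=\bigcup_{w\in S}L(w)$.

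**Definition 4.1 (Leaky model).** The set $\mathcal M^*(G)$ consists of the laws of the vectors defined recursively by
$$X_v=F_{v,\kappa}\big(U_{L(\kappa)}\big),\qquad\kappa=\kappa_v(X),$$
where the $U_\lambda$ are independent and the $F_{v,\kappa}$ are arbitrary $\mathcal X_v$-valued functions.

In words, a vertex whose value is not an atom reveals all of its inputs to its children. We have $\mathcal M(G)\subseteq\mathcal M^*(G)$: given an SCM, define $F_{v,(S,a)}$ by running the assignments of $S$ with $\mathrm{PA}(S)$ held at $a$.

A *cell* of $v$ is either a singleton $\{a\}$ with $a\in\mathcal A_v$, or a nonempty set $(I\cap\mathcal X_v)\setminus\mathcal A_v$, where $I$ is a half-open dyadic interval of length at most one. A *box* is a product $c=\prod_vc_v$ of cells. Each $\kappa_v$ is constant on a box, and we write $\kappa_v(c)$ for its value. Enumerate the boxes as $c^1,c^2,\dots$

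For $m\ge2$, consider the finite family of variables
$$W^{\mathbf i}_{v,\kappa},\qquad v\in V,\quad\kappa\in\{\kappa_v(c^1),\dots,\kappa_v(c^m)\},\quad\mathbf i\in[m]^{L(\kappa)} .$$
The value of $W^{\mathbf i}_{v,\kappa}$ is a block of the finite partition of $\mathcal X_v$ generated by $c^1_v,\dots,c^m_v$. It represents the output of $F_{v,\kappa}$ when each latent variable $\lambda$ is replaced by its copy number $i_\lambda$. A joint law $\pi$ of these variables is *symmetric* if it is invariant under permuting the copy numbers, separately for each $\lambda$. Define
$$E^j(c)=\big\{W^{(j,\dots,j)}_{v,\kappa_v(c)}\subseteq c_v\text{ for all }v\big\},$$
$$\Delta_m(P)=\min_{\pi\text{ symmetric}}\ \max_{c\in\{c^1,\dots,c^m\}}\max\Big\{\big|\pi(E^1(c))-P(c)\big|,\ \big|\pi(E^1(c)\cap E^2(c))-P(c)^2\big|\Big\}.$$
This is the value of a finite linear program.

*Remark 4.2.* Symmetric copies of the latent variables are the basis of inflation (Wolfe et al., 2019). Splitting a vertex into one variable per value of its parents, and using second moments to remove a mixture, are due to Navascués & Wolfe (2020). We split vertices by context, which is what allows continuous parents.

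**Theorem 4.3 (Completeness for the leaky model).** A distribution $P$ on $\mathcal X$ belongs to $\mathcal M^*(G)$ if and only if $\Delta_m(P)=0$ for all $m\ge2$.

*Proof.* See Appendix B.3. ∎

Given $\alpha\in(0,1)$ and the empirical distribution $\widehat P_n$ of $n$ independent samples, the *leaky inflation test* rejects $G$ if
$$\Delta_m(\widehat P_n)>2\delta_{n,m}\ \text{ for some }2\le m\le n,\qquad\text{where }\delta_{n,m}=\sqrt{\frac{\log(m2^{m+1}/\alpha)}{2n}} .$$
The linear programs grow very quickly with $m$, and we make no claim of computational efficiency.

**Theorem 4.4 (Testing dichotomy).** For every diagram $G$:

1. For every $n$ and every $P\in\mathcal M^*(G)$, the test rejects with probability at most $\alpha$. In particular, it has level $\alpha$ for $\mathcal M(G)$.
2. If $P\notin\mathcal M^*(G)$, the probability of not rejecting tends to zero exponentially in $n$.
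3. If $P\in\mathcal M^*(G)\cap\mathcal P_\mu$, then for every $n$ and every $\phi:\mathcal X^n\to[0,1]$,
$$\int\phi\,dP^{\otimes n}\le\sup_{Q\in\mathcal M(G)\cap\mathcal P_\mu}\int\phi\,dQ^{\otimes n}.$$

Consequently, $P\in\mathcal P_\mu$ is refutable if and only if $P\notin\mathcal M^*(G)$.

*Proof.* See Appendix B.4. ∎

For continuous data the answer is graphical. Let $\mathcal C(G)$ be the family of subsets of $V$ that have a common latent ancestor, counting noises as latent vertices. Steudel & Ay (2015) showed that the absence of a common ancestor constrains the observed distribution. It turns out that nothing else about the diagram can be tested.

**Corollary 4.5 (Continuous data).** Let $\mu$ be Lebesgue measure on $\mathbb R^d$. Two diagrams $G_1,G_2$ on $V$ have the same refutable densities if and only if $\mathcal C(G_1)=\mathcal C(G_2)$. A diagram $G$ has no refutable density if and only if $V\in\mathcal C(G)$.

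*Proof.* There are no atoms, so in the leaky model each $X_v$ is an arbitrary function of its latent ancestors. If $\mathcal C(G_1)\subseteq\mathcal C(G_2)$, each latent variable of $G_1$ can be stored in a latent variable of $G_2$ with at least the same descendants. Hence $\mathcal M^*(G_1)\subseteq\mathcal M^*(G_2)$. Likewise, if $V\in\mathcal C(G)$, then $\mathcal M^*(G)$ contains every distribution.

For both converses, take a nonempty $T\subseteq V$ and a fair coin $\xi\in\{0,1\}$. Let $P_T$ be the law of independent uniform variables on $[0,1)$, with $\xi$ added to the coordinates in $T$. If $T\in\mathcal C(G)$, then $P_T\in\mathcal M^*(G)$. Conversely, if $P_T\in\mathcal M^*(G)$, then $\xi=\lfloor X_v\rfloor$ is almost surely a function of the latent ancestors of $v$, for each $v\in T$. The latent variables are independent, so $\xi$ is almost surely a function of the common ones. Since $\xi$ is not constant, $T\in\mathcal C(G)$. ∎

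## 5 Examples

### 5.1 Conditional independence

Consider $X\leftarrow Z\to Y$. A distribution $P\in\mathcal P_\mu$ is refutable if and only if $X$ and $Y$ are dependent given $Z=z$ for some $z$ with $P(Z=z)>0$. Indeed, when $Z$ is at an atom, the leaky model gives $X$ and $Y$ only its value and their own noises. Elsewhere both see the noise of $Z$, which can carry a complete draw from $P$. When there are no atoms, we recover the theorem of Shah & Peters (2020).

### 5.2 Instrumental variables with an untreated group

Consider $Z\to X\to Y$ with a confounder of $X$ and $Y$. Let $Z$ be discrete, and let the dose $X$ be continuous except for an atom at $0$. For $P\in\mathcal P_\mu$ and $P(Z=z)>0$, let $p_z$ be the $\mu_Y$-density of $P(X=0,Y\in\cdot\mid Z=z)$. Then $P$ is refutable if and only if
$$\int\sup_zp_z\,d\mu_Y>1 .$$
Thus the inequality of Pearl (1995) at dose zero is the only testable implication.

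To see this, note that in a leaky model all the measures $p_z\,d\mu_Y$ are bounded above by the law of the response of $Y$ to $X=0$. So the integral is at most one. Conversely, if it is at most one, choose a probability density $g\ge\sup_zp_z$ and let the confounder draw $Y_0\sim g$. Given $Z=z$, output $(X,Y)=(0,Y_0)$ with probability $p_z(Y_0)/g(Y_0)$. Otherwise draw $(X,Y)$ from $P(\cdot\mid Z=z,X\ne0)$. This is a leaky model, because the context of $Y$ contains $z$ whenever $X\neq0$.

## A Auxiliary results

**Lemma A.1 (Diophantine normal form).** There are a finite set $K$, an element $o\in K$, and finite systems $\Sigma_t$ of equations in integer unknowns $(n_k)_{k\in K}$, with the following properties.

1. Each equation has the form $n_a=\gamma$ with $\gamma\in\mathbb Z$, or $n_a+n_b=n_c$, or $n_an_b=n_c$. One constant $\gamma$ equals $t$, and nothing else depends on $t$.
2. $\Sigma_t$ always has a solution with $n_o\ne0$.
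3. $\Sigma_t$ has a solution with $n_o=0$ if and only if machine $t$ halts.

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), there is an integer polynomial $p$ such that machine $t$ halts if and only if $p(t,y_1,\dots,y_s)=0$ has an integer solution. Evaluate $p(t,y_1,\dots,y_s)^2+y_{s+1}^2$ by a sequence of additions and multiplications. Introduce one unknown for each $y_i$, each constant (including $t$) and each intermediate result. Let $n_o$ be the final result. ∎

The next lemma is the linearity test of Blum et al. (1993), adapted to measurable maps of the circle.

**Lemma A.2 (Linearity test).** Let $Z_1,Z_2$ be independent and uniform on $\mathbb T$, and let $0\le\varepsilon<1/6$. Suppose that $f_1,f_2,f_3:\mathbb T\to\mathbb T$ satisfy
$$\mathbb P\big(f_1(Z_1)+f_2(Z_2)=f_3(Z_1+Z_2)\big)\ge1-\varepsilon .$$
Then there are $n\in\mathbb Z$ and $\beta_1,\beta_2\in\mathbb T$ such that $\mathbb P(f_i(Z_i)=nZ_i+\beta_i)\ge1-2\varepsilon$ for $i=1,2$.

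*Proof.* We use the following fact twice. If two independent variables agree with probability at least $1-2\varepsilon$, then each has an atom of mass at least $1-2\varepsilon$. This holds because the probability of agreement is at most the largest mass of an atom of either variable.

Fix $h\in\mathbb T$. Apply the hypothesis to $(Z_1+h,Z_2)$ and to $(Z_1,Z_2+h)$. With probability at least $1-2\varepsilon$,
$$f_1(Z_1+h)-f_1(Z_1)=f_2(Z_2+h)-f_2(Z_2).$$
Each side therefore has a unique atom of mass at least $1-2\varepsilon$. The two atoms coincide because $6\varepsilon<1$. Call their common value $\psi(h)$, so that
$$\mathbb P\big(f_i(Z_i+h)-f_i(Z_i)=\psi(h)\big)\ge1-2\varepsilon,\qquad i=1,2.\tag{3}$$
An increment by $h+h'$ is the sum of an increment by $h$ and an increment by $h'$. Three applications of (3) thus give $\psi(h+h')=\psi(h)+\psi(h')$ for all $h,h'$.

The graph of $\psi$ is $\{(h,z):\mathbb P(f_1(Z_1+h)-f_1(Z_1)=z)>1/2\}$. It is Borel by Fubini's theorem, so $\psi$ is Borel (Kechris, 1995, Theorem 14.12). The function $g=e^{2\pi\mathrm i\psi}$ has a nonzero Fourier coefficient $\widehat g(n)$. Taking this coefficient in the identity $g(\cdot+h)=g(h)g(\cdot)$ gives $\psi(h)=nh$ for all $h$.

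Finally, integrate (3) over $h$. It follows that two independent copies of $f_i(Z_i)-nZ_i$ agree with probability at least $1-2\varepsilon$, which provides $\beta_i$. ∎

**Lemma A.3 (Aldous–Hoover representation).** Let $L$ be finite, and let $(W^{\mathbf i})_{\mathbf i\in\mathbb N^L}$ take values in a standard Borel space. Suppose that its law is invariant under finite permutations of $\mathbb N$, applied separately to each coordinate of $\mathbf i$. Then the array has the same law as
$$\Big(g\big((\xi_{\Lambda,\mathbf i_\Lambda})_{\Lambda\subseteq L}\big)\Big)_{\mathbf i\in\mathbb N^L},$$
for some function $g$ and independent uniform variables $\xi_{\Lambda,\mathbf j}$ indexed by $\Lambda\subseteq L$ and $\mathbf j\in\mathbb N^\Lambda$.

*Proof.* See Kallenberg (2005, Corollary 7.23). ∎

## B Proofs

### B.1 Proof of Theorem 3.3

**Construction.** Take the systems $\Sigma_t$ of Lemma A.1. The diagram $G_0$ has the following $\mathbb T$-valued vertices.

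| Vertex | Observed parents |
|---|---|
| $Z_1$, $Z_2$ | none |
| $Z_3$ | $Z_1,Z_2$ |
| $R_{k,i}$, for $k\in K$ and $i\in[3]$ | $Z_i$ |
| $S_e$, for each equation $e$ of the form $n_an_b=n_c$ | $Z_1,R_{b,2}$ |
| $T_e$, for each such $e$ | $S_e$ |
| $D$ | $Z_1$ |
| $Y$ | $D$ |

The vertices $Z_1,Z_2$ are sources, and all others are children of one confounder $U$. Put $R=R_{o,1}$, and let $G_0^-$ be $G_0$ without the edge $D\to Y$. We use the following forms:

- (F1) $Z_3-Z_1-Z_2$, and $R_{k,3}-R_{k,1}-R_{k,2}$ for each $k\in K$;
- (F2) $R_{a,1}-\gamma Z_1$ for each equation $n_a=\gamma$;
- (F3) $R_{a,1}+R_{b,1}-R_{c,1}$ for each equation $n_a+n_b=n_c$;
- (F4) $S_e-Z_1-R_{b,2}$ and $T_e-R_{a,1}-R_{c,2}$ for each equation $e$ of the form $n_an_b=n_c$;
- (F5) $D-Z_1$ and $Y-R$.

For a density $\rho$ on $\mathbb T$, let $\nu_\rho$ be the law under which all vertices other than $Y$ are independent and uniform, and $Y-R$ is independent of them with density $\rho$. We set
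$$G=\widehat G_0,\qquad P_t=\widehat{\nu_\rho}\quad\text{with}\quad\rho(y)=1+\tfrac12\cos2\pi y .$$
Then $G^-$ is the witnessed extension of $G_0^-$. The diagrams do not depend on $t$. The density of $P_t$ is $\rho(Y-R)$ times the Gaussian densities (1), and $t$ enters only as a coefficient of one form.

**Step 1: from solutions to models.** Let $(n_k)$ solve $\Sigma_t$. Let $U$ consist of independent uniform variables $M_v$, one for each vertex $v\notin\{Z_1,Z_2,Y\}$, and an independent variable $N$ with density $\rho$. Set
$$\begin{aligned}
Z_3&=Z_1+Z_2+M_{Z_3},& R_{k,i}&=n_kZ_i+M_{R_{k,i}},\\
S_e&=Z_1+R_{b,2}+M_{S_e},& T_e&=n_aS_e+M_{T_e},\\
D&=Z_1+M_D,& Y&=n_o(D-M_D)+M_R+N .
\end{aligned}$$
Each vertex other than $Y$ is uniform given its predecessors, and $Y-R=N$. The law is therefore $\nu_\rho$, whichever solution was used.

In every form, the coefficients of $Z_1$ and $Z_2$ cancel. For (F1), (F5) and the first form of (F4) this is immediate. For (F2) and (F3) it is the corresponding equation. In the second form of (F4), the terms involving the sources are $n_a(Z_1+n_bZ_2)-n_aZ_1-n_cZ_2=0$. Thus every form is a function of $U$. If $n_o=0$, then $Y$ does not use $D$, and we have an SCM on $G_0^-$.

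**Step 2: from models to solutions.** Suppose that $Z_1,Z_2$ are independent and uniform, and that every other vertex of $G_0$ is a deterministic function of its observed parents. Suppose that all forms are constant on an event $E$ of probability at least $1-\varepsilon$, where $0\le\varepsilon<1/7$. We claim that $\Sigma_t$ has a solution $(n_k)$ such that, for some constants $\beta_{k,i}$,
$$\mathbb P(R_{k,i}=n_kZ_i+\beta_{k,i})\ge1-2\varepsilon,\qquad k\in K,\ i=1,2.\tag{4}$$

On $E$, the forms (F1) express $R_{k,1}+R_{k,2}$ as a function of $Z_1+Z_2$. Lemma A.2 gives integers $n_k$ satisfying (4). To check each equation of $\Sigma_t$, we intersect $E$ with at most three of the events in (4). The intersection has probability at least $1-7\varepsilon>0$.

By (F2), $(n_a-\gamma)Z_1$ is constant with positive probability, so $n_a=\gamma$. By (F3), the same holds for $(n_a+n_b-n_c)Z_1$, so $n_a+n_b=n_c$.

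For a product equation $e$, put $Z=Z_1+n_bZ_2$, which is independent of $Z_2$. By (F4), with positive probability,
$$S_e=Z+\mathrm{const},\qquad T_e=n_aZ+(n_c-n_an_b)Z_2+\mathrm{const}.$$
Since $T_e$ is a function of $S_e$, the variable $(n_c-n_an_b)Z_2$ equals a fixed function of $Z$ with positive probability. If $n_c\ne n_an_b$, this variable is uniform and independent of $Z$, a contradiction. This proves the claim.

If, in addition, $Y$ does not use $D$, then $Y$ is constant. By (F5) and (4), $n_oZ_1$ is then constant with positive probability, so $n_o=0$.

**Step 3: conclusion.** Step 1 and the first part of Theorem 3.2 show that $P_t\in\mathcal M(G)$ for all $t$, and that $P_t\in\mathcal M(G^-)$ if machine $t$ halts.

Conversely, take any SCM on $G$ or $G^-$ with law $P_t$. By the second part of Theorem 3.2 and Fubini's theorem, Step 2 applies with $\varepsilon=0$ after conditioning on almost any value $\omega$ of $\Omega$. On $G^-$ it yields a solution with $n_o=0$, so machine $t$ halts. This proves the first two claims.

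For the third claim, consider an SCM on $G$ and such a value $\omega$. By (F5) and (4), $D=Z_1+\mathrm{const}$ and $Y=n_oZ_1+\mathrm{const}$ almost surely. Hence $f_Y(x,\omega)=n_ox+\mathrm{const}$ for almost every $x$. If $n_o\ne0$, randomizing $D$ makes $Y$ uniform and independent of $R$ given $\omega$, so the conditional mean of $\cos2\pi(Y-R)$ is zero.

If machine $t$ does not halt, then $n_o\ne0$ for almost every $\omega$, and $\Theta_t=\{0\}$. If it halts, the model built from a solution with $n_o\neq0$ has $\theta=0$. In the model built from a solution with $n_o=0$, randomizing $D$ leaves $Y-R=N$ unchanged, so $\theta=\int\rho(y)\cos2\pi y\,dy=1/4$. ∎

### B.2 Proof of Theorem 3.4

Let $\ell_1,\dots,\ell_q$ be the forms (F1)–(F5). Obtain $G'$ from $G_0^-$ by adding $\mathbb T$-valued children $C_1,\dots,C_q$ of $U$, without observed parents. Let $P'_t$ be the law under which the vector $X$ of vertices of $G_0^-$ is uniform and $C_j=\ell_j(X)$ for all $j$. This is the uniform distribution on the subtorus defined by these equations.

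If machine $t$ halts, apply Step 1 of Appendix B.1 with $\rho\equiv1$ and $n_o=0$. Each $\ell_j(X)$ is a function of $U$, which $C_j$ can output. Hence $P'_t\in\mathcal M(G')$.

Conversely, suppose that an SCM on $G'$ has a law at distance $\delta<1/14$ from $P'_t$. The event $E=\{C_j=\ell_j(X)\text{ for all }j\}$ has probability at least $1-\delta$. The pair $(Z_1,Z_2)$ is independent of $\Omega$, and its law is within $\delta$ of the uniform one. After replacing it by a uniform pair, $E$ has probability at least $1-2\delta$.

Fix a value of $\Omega$ for which the conditional probability of $E$ is at least $1-2\delta$. The vertices $C_j$ and $Y$ are now constants. Step 2 of Appendix B.1 applies with $\varepsilon=2\delta<1/7$ and gives a solution with $n_o=0$. Thus machine $t$ halts. ∎

### B.3 Proof of Theorem 4.3

In a leaky model, induction on $v$ shows that for every box $c$,
$$\{X\in c\}=\big\{F_{v,\kappa_v(c)}(U_{L(\kappa_v(c))})\in c_v\text{ for all }v\big\}.\tag{5}$$
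Suppose $P\in\mathcal M^*(G)$. Take $m$ independent copies of each latent variable. Let $W^{\mathbf i}_{v,\kappa}$ be the block containing the value of $F_{v,\kappa}$ at the copies selected by $\mathbf i$. The joint law is symmetric. By (5), the events $E^1(c)$ and $E^2(c)$ are independent and have probability $P(c)$. Hence $\Delta_m(P)=0$.

For the converse, suppose that $\Delta_m(P)=0$ for all $m$.

**Step 1: passing to the limit.** Embed $\mathcal X_v$ in a countable power of $\{0,1\}$ by listing the indicators of its cells. This is a Borel injection, so it is a Borel isomorphism onto a Borel set (Kechris, 1995, Theorem 15.1), which we identify with $\mathcal X_v$. Let $\overline{\mathcal X}_v$ be the closure. The closure of a cell is the subset of $\overline{\mathcal X}_v$ on which the corresponding coordinate equals one. These closures are clopen, generate the Borel $\sigma$-algebra, and intersect in the same way as the cells do.

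Take an optimal law at level $m$. Replace each block by one of its points, and give fixed values to all variables $W^{\mathbf i}_{v,\kappa}$, $\mathbf i\in\mathbb N^{L(\kappa)}$, that do not occur at this level. We obtain a sequence of laws on a countable product of the compact spaces $\overline{\mathcal X}_v$. Let $\pi$ be a subsequential weak limit.

Every variable occurs at all sufficiently high levels, so $\pi$ is invariant under finite permutations of the copy numbers. The events
$$E^j(c)=\big\{W^{(j,\dots,j)}_{v,\kappa_v(c)}\in\overline{c_v}\text{ for all }v\big\}$$
are clopen. Therefore, for every box $c$,
$$\pi(E^1(c))=P(c),\qquad\pi(E^1(c)\cap E^2(c))=P(c)^2.\tag{6}$$

**Step 2: recovering the latent variables.** Apply Lemma A.3 to the array whose entry at $\mathbf i\in\mathbb N^L$ is $(W^{\mathbf i_{L(\kappa)}}_{v,\kappa})_{v,\kappa}$. Write $\xi_\Lambda=\xi_{\Lambda,(1,\dots,1)}$ and $W_{v,\kappa}=W^{(1,\dots,1)}_{v,\kappa}$.

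Compare the index $(1,\dots,1)$ with the index that equals $1$ on $L(\kappa)$ and $2$ elsewhere. The two entries have the same $(v,\kappa)$ component. They are also conditionally independent given $(\xi_\Lambda)_{\Lambda\subseteq L(\kappa)}$. It follows that $W_{v,\kappa}$ is almost surely a function of these variables.

Given $\xi_\emptyset$, the events $E^1(c)$ and $E^2(c)$ are independent and have the same conditional probability. By (6), this conditional probability has mean $P(c)$ and variance zero. There are countably many boxes, so we can fix a value of $\xi_\emptyset$ for which it equals $P(c)$ for all $c$.

Order $L$, and let $U_\lambda$ collect the variables $\xi_\Lambda$ with $\Lambda\neq\emptyset$ and $\min\Lambda=\lambda$. The $U_\lambda$ are independent, and $W_{v,\kappa}$ is a function of $U_{L(\kappa)}$.

**Step 3: returning to $\mathcal X$.** Fix a box $c$ and consider two measures on $\overline c=\prod_v\overline{c_v}$: the restriction of the law of $(W_{v,\kappa_v(c)})_v$, and the restriction of $P$. Every box $c'\subseteq c$ has the same contexts as $c$, so both measures give $\overline{c'}$ the mass $P(c')$. Together with the empty set, these closures form a generating $\pi$-system that contains $\overline c$. Hence the two measures coincide. In particular,
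$$\mathbb P\big(W_{v,\kappa_v(c)}\in c_v\text{ for all }v\big)=P(c).$$

Define $F_{v,\kappa}=W_{v,\kappa}$ when this value lies in $\mathcal X_v$, and let $F_{v,\kappa}$ be a fixed point of $\mathcal X_v$ otherwise. By (5), the resulting leaky model satisfies $\mathbb P(X\in c)\ge P(c)$ for every box. Each box belongs to a countable partition of $\mathcal X$ into boxes, so equality holds. The probabilities of boxes determine a distribution, and thus $X\sim P$. ∎

### B.4 Proof of Theorem 4.4

**Level and power.** By definition of $\Delta_m$,
$$|\Delta_m(\widehat P_n)-\Delta_m(P)|\le2\max_{k\le m}|\widehat P_n(c^k)-P(c^k)| .$$
By Hoeffding's inequality, the maximum is at least $\delta$ with probability at most $2me^{-2n\delta^2}$. For $\delta=\delta_{n,m}$, this bound equals $\alpha2^{-m}$. Theorem 4.3 and a union bound over $m$ give the first claim.

If $P\notin\mathcal M^*(G)$, then $\eta=\Delta_m(P)>0$ for some $m$. Once $n\ge m$ and $\delta_{n,m}\le\eta/4$, the test fails to reject with probability at most $2me^{-n\eta^2/8}$. This gives the second claim.

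**Impossibility.** We extend to arbitrary diagrams the method of Shah & Peters (2020), who hide information in randomly permuted low-order digits. Replacing each $\mu_v$ by an equivalent probability measure changes neither $\mathcal A_v$ nor $\mathcal P_\mu$, so we assume that $\mu$ is a probability measure.

Fix $P\in\mathcal M^*(G)\cap\mathcal P_\mu$, a sample size $n$ and $\varepsilon>0$. It suffices to construct a finite family of laws $Q_\sigma\in\mathcal M(G)\cap\mathcal P_\mu$ such that, for uniformly random $\sigma$,
$$d_{TV}\big(\mathbb E_\sigma Q_\sigma^{\otimes n},P^{\otimes n}\big)\le3\varepsilon .\tag{7}$$

**Step 1: a histogram approximation.** Partition $\mathcal X$ into boxes using dyadic intervals of a common length. For a probability vector $q$ on the boxes of positive $\mu$-measure, put
$$\mathrm{Hist}(q)=\sum_cq(c)\,\mu(\cdot\mid c).$$
By martingale convergence for the density of $P$, we can choose the length so that $d_{TV}(P,\mathrm{Hist}(P))\le\varepsilon/n$.

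**Step 2: finite latent variables.** Write a leaky model for $P$ as $X=\Phi(U)$. Draw $m$ independent copies of each latent variable, and let $q(c)$ be the fraction of the $m^{|L|}$ combinations that $\Phi$ maps into $c$. Then $\mathbb Eq(c)=P(c)$. Two combinations are independent unless they share a copy, so $\mathrm{Var}\,q(c)\le|L|/m$.

Since $\mathbb E|q(c)-P(c)|\le2P(c)$, dominated convergence gives $\mathbb E\sum_c|q(c)-P(c)|\to0$ as $m\to\infty$. Fix $m$ and a realization for which $q$ charges only boxes with $P(c)>0$ and
$$d_{TV}(\mathrm{Hist}(q),\mathrm{Hist}(P))\le\varepsilon/n.$$
From now on, each $U_\lambda$ is uniform on its $m$ copies. The box containing $X=\Phi(U)$ then has law $q$.

**Step 3: encoding the leaked information.** Let $C_v$ be the cell containing $X_v$, and define the *record*
$$H_v=\big(\kappa_v(X),U_{L(\kappa_v(X))}\big).$$
It takes at most $M=m^{|L|}$ values, which we number by elements of $[M]$. The record determines $X_v$, and hence $C_v$.

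The set $S_v(X)$ is the union of $\{v\}$ and the sets $S_w(X)$ over the parents $w$ with $X_w\notin\mathcal A_w$. Therefore $H_v$ is a function of $U_{L(v)}$, the records of these parents, and the values of the remaining parents.

Let $N$ be a large integer. Finitely many non-atomic cells occur as values of $C_v$, and each has positive measure. Split each of them into $MN$ pieces of equal $\mu_v$-measure. A *code* $\sigma$ consists of one bijection $\sigma_{v,c}$ from $[M]\times[N]$ to these pieces for each vertex $v$ and each such cell $c$.

Given $\sigma$, define an SCM as follows. Vertex $v$ computes $H_v$ and $C_v$. If $C_v$ is an atom, it outputs that atom. Otherwise it uses fresh private noise to draw $j_v$ uniformly from $[N]$, and outputs a point drawn from $\mu_v$ conditioned on the piece $\sigma_{v,C_v}(H_v,j_v)$. Its children recover $H_v$ by inverting $\sigma$. By induction, every vertex can compute its record from its parents in $G$. The resulting law $Q_\sigma$ is compatible with $G$. It belongs to $\mathcal P_\mu$, because it is a finite mixture of product measures with $\mu$-densities.

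**Step 4: averaging over codes.** Draw $\sigma$ uniformly, and then draw $n$ samples from $Q_\sigma$. Condition on the variables $U$ of all samples. This fixes all cells and records, and leaves $\sigma$ uniform.

For each $v$, the indices $j_v$ of the samples are distinct except with probability at most $n^2/(2N)$. When they are distinct, the pieces selected in each cell form a uniform sample without replacement. Replacing these by samples with replacement costs at most a further $n^2/(2N)$ in total variation. After this replacement the outputs are independent, with laws $\mu_v(\cdot\mid C_v)$. Summing over $v$ gives
$$d_{TV}\big(\mathbb E_\sigma Q_\sigma^{\otimes n},\mathrm{Hist}(q)^{\otimes n}\big)\le dn^2/N .$$
By Steps 1 and 2, $d_{TV}(\mathrm{Hist}(q)^{\otimes n},P^{\otimes n})\le2\varepsilon$. Taking $N\ge dn^2/\varepsilon$ proves (7), and with it the third claim. ∎
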